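\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ke}{K_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}

\title{\bf Deep P-Spline Regression:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep P-Spline (DPS) of Hung, Lin and Calhoun is a network of B-spline neurons fitted with a difference penalty. Its main theoretical guarantee is the rate $N(\log n)^5n^{-2p/(2p+\Ke)}$ for hierarchical composition models. Proofs of such rates usually combine a long network construction with empirical process theory. This study gives a short proof that needs neither. The fitting criterion sees a network only at the sample points, and there a DPS reproduces the discontinuous gate $u\ind{t\ge0}$ exactly, at an arbitrarily small cost in penalty. This one gate locates the input in a grid, retrieves a Taylor polynomial and evaluates it. A count of sign patterns and one symmetrization then control the estimation error. The proof covers every spline degree and all penalty parameters, including data-driven ones. At constant depth and with a sub-Gaussian response, it lowers $(\log n)^5$ to $(\log n)^2$.
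\end{abstract}

\noindent{\it Keywords:} Nonparametric regression; Difference penalty; Hierarchical composition model; Threshold gate; Symmetrization

\section{Introduction}

Deep neural networks can estimate a composition of smooth functions at a rate governed by the number of arguments of the components, whatever the number of input variables \citep{bauer,sh,kl}. \citet{hung} replace the usual neurons by B-spline expansions and regularize them with the difference penalty of \citet{eilers}. Their Theorem 5.1 bounds the mean square prediction error of the resulting Deep P-Spline (DPS) by a multiple of
\begin{equation}\label{eq:rate}
N(\log n)^5\,n^{-\frac{2p}{2p+\Ke}},
\end{equation}
where $N$ is the size of the spline basis, $p$ is the smoothness and $\Ke$ is an effective dimension. In this study we give an elementary proof of \eqref{eq:rate}.

Existing proofs of such rates have two demanding parts. The first builds a network that imitates a piecewise Taylor polynomial. A continuous network cannot jump between the cells of a grid, so the cell boundaries are repaired by weighting shifted grids \citep{kl} or by taking medians \citep{lu,nagler}. Products are approximated by further subnetworks \citep{yar17}, whose errors have to be tracked. Recent constructions treat compositional models \citep{nl} and smooth activations at constant depth \citep{liu}. The second part bounds the estimation error through covering numbers. For this part \citet{hung} rely on empirical process theory \citep{gyorfi} and the VC dimension bound of \citet{bhlm}. Table~\ref{tab:lit} compares our argument with that of \citet{kl}, the closest earlier work, and with that of \citet{nagler}, which simplifies the standard components. Both of those papers also prove uniform approximation theorems for continuous networks, which our argument bypasses.

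\begin{table}[h]
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Literature & Cell Boundaries & Products & Estimation Error & Penalty\\ \hline
\citet{kl} & Shifted grids & Subnetworks & VC dimension, covering numbers & None\\ \hline
\citet{nagler} & Median smoothing & Subnetworks & Weight bounds, covering numbers & None\\ \hline
This study & No repair needed & One identity & Sign count, one symmetrization & Any strength\\ \hline
\end{tabular}}
\caption{Ingredients of convergence proofs for fully connected networks.}
\label{tab:lit}
\end{table}

The simplification comes from the choice of comparison function. A least squares fit can be compared with any function that the model reproduces on every finite set, even a discontinuous one. We show that this applies to networks made of the single gate $u\ind{t\ge0}$, and that the difference penalty does not affect the comparison. With this gate, the approximation step reduces to two identities. Apart from textbook facts, the only result we quote is Warren's bound on the sign patterns of polynomials.

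Several devices are borrowed. Simulating threshold and arithmetic gates on a finite set is familiar from VC dimension lower bounds \citep{ks}. Grids on two scales appear in \citet{yar18} and \citet{kl}, and digit expansions in threshold networks appear in \citet{kong}. Rescaling layers is a standard use of homogeneity; see \citet{tankman} for spline networks. The layerwise sign count is due to \citet{bmm}, and our symmetrization is a variant of the offset method of \citet{lrs}. Our contribution is the reduction of the penalized fit to one gate (Theorem~\ref{thm:transfer}) and the short proof that it permits.

One limitation of the comparison should be stated at the outset. The four conditions of the original theorem and its proof are in a supplement that was not available to us, and the main text does not define $\Ke$. We therefore state our own conditions in full, modeled on those of \citet{kl} for wide networks. We cannot certify that they coincide with those of the supplement. Section~\ref{sec:cond} explains the role of each.

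Section 2 specifies the model and the estimator. Section 3 introduces switch networks and uses them for approximation. Section 4 presents the convergence theorem, and Section 5 concludes. The complete proofs are in Appendices A to D.

\section{Model and Estimator}

Let $(\X,Y),(\X_1,Y_1),\dots,(\X_n,Y_n)$ be i.i.d.\ in $\R^d\times\R$. Write $h(\x)=\E(Y\mid\X=\x)$ and $\|f\|^2=\int f^2\,d\mathbf P_\X$.

\subsection{Spline Layers}

Let $B_1,\dots,B_N$ be the B-splines of degree $D\ge1$ on nonrandom knots $t_1\le\dots\le t_{N+D+1}$, and let $\tau$ be a knot in the open interval $(t_{D+1},t_{N+1})$. Put $\sigma(t)=\max(t,0)^D$. The B-splines sum to one on this interval and span the splines with these knots \citep[Chapter IX]{deboor}. Hence there are numbers $\gamma_k$ such that
\begin{equation}\label{eq:bs}
\sum_kB_k(t)=1,\qquad \sum_k\gamma_kB_k(t)=\sigma(t-\tau)\qquad\text{for $t$ near $\tau$.}
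\end{equation}
The activation $\phi$ is a fixed piecewise polynomial with finitely many pieces, and $\phi(t)=t$ near $\tau$. Examples are the identity and, for $\tau>0$, the ReLU and the leaky ReLU.

A DPS with $L\ge3$ layers and $M$ neurons per hidden layer computes
\begin{align}
h_{j,(1)}&=\phi\big(\mathbf w_{j,(1)}^\top(1,\x)\big),\nonumber\\
h_{j,(\ell)}&=\phi\Big(\sum_{i=1}^M\sum_{k=1}^Nw_{jik,(\ell)}B_k(h_{i,(\ell-1)})\Big),\qquad \ell=2,\dots,L-1,\label{eq:model}\\
f_\theta(\x)&=\mathbf w_{(L)}^\top(1,\h_{(L-1)}),\nonumber
\end{align}
where $\theta$ collects all the weights, which are unconstrained. This is model (2) of \citet{hung}, with the intercepts displayed and the basis applied to each coordinate of the preceding layer. Their notation can also be read as applying the basis to a learned index:
\begin{equation}\label{eq:index}
h_{j,(\ell)}=\phi\Big(\sum_{k=1}^Nw_{jk,(\ell)}B_k\big(\mathbf a_{j,(\ell)}^\top(1,\h_{(\ell-1)})\big)\Big).
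\end{equation}
All our results hold for both readings.

\subsection{Difference Penalty and Fitted Function}

Let $\boldsymbol\omega_{j,(\ell)}$ list the spline coefficients of neuron $j$ in layer $\ell$. Let $\mathbf D_r$ take differences of order $r\ge1$, either along the whole list or within each block of $N$ coefficients. The fitting criterion is
\[
\mathcal J(\theta)=\sum_{i=1}^n\big(Y_i-f_\theta(\X_i)\big)^2+\sum_{\ell=2}^{L-1}\lambda_{(\ell)}\sum_{j=1}^M|\mathbf D_r\boldsymbol\omega_{j,(\ell)}|^2,
\]
where $|\cdot|$ is the Euclidean norm. The numbers $\lambda_{(\ell)}\ge0$ may depend on the data in any way. For fitted weights $\hat\theta$ and a truncation level $\beta\ge1$, define
\[
T(t)=\max\{-\beta,\min(\beta,t)\},\qquad \hat h=T\circ f_{\hat\theta},\qquad \Delta=\mathcal J(\hat\theta)-\inf_\theta\mathcal J(\theta).
\]
The estimator is $\hat h$. The optimization gap $\Delta$ is zero for a minimizer. We assume that $\hat\theta$ and $\Delta$ are measurable.

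The constants in $\lesssim$ and $O(\cdot)$ may depend on the law of $(\X,Y)$, the representation of $h$, $D$ and $\phi$. They do not depend on $n$, $L$, $M$, $N$, $\beta$, the knots or the penalty.

\section{Approximation by Switch Networks}

\subsection{Exact Reproduction on a Finite Sample}

\begin{definition}
A switch is the map $(u,t)\mapsto u\ind{t\ge0}$. A switch network consists of layers of switches followed by an affine output. The two arguments of each switch are affine functions of the preceding layer, or of $\x$ in the first layer. The depth is the number of layers, and the width is the largest number of switches in a layer.
\end{definition}

Although a switch network is usually discontinuous, a finite sample cannot distinguish it from a DPS.

\begin{theorem}\label{thm:transfer}
Let $F$ be a switch network of depth at most $L-2$ and width at most $M/(2D)$, where $M\ge 2D$. On any finite set, $F$ agrees with a DPS whose penalty is arbitrarily small. Hence, for every sample and all $\lambda_{(\ell)}\ge0$,
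\begin{equation}\label{eq:basic}
\sum_{i=1}^n\big(Y_i-f_{\hat\theta}(\X_i)\big)^2\le\sum_{i=1}^n\big(Y_i-F(\X_i)\big)^2+\Delta .
\end{equation}
\end{theorem}

Appendix A contains the proof. A switch is a finite difference of $\sigma$. Since $\sigma$ is homogeneous, the whole computation can be shrunk into a small neighborhood of the knot $\tau$, with spline coefficients that are almost equal.

\subsection{Hierarchical Composition Models}

\begin{definition}
Write $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function $g\in C^q(\R^K)$ is $(p,C)$-smooth if $|\partial^\alpha g(\x)-\partial^\alpha g(\z)|\le C|\x-\z|^s$ for all $\x,\z$ and all multi-indices $\alpha$ of order $q$.
\end{definition}

\begin{definition}\label{def:hcm}
A function $h$ on $\R^d$ is a $(p,C)$-smooth hierarchical composition of order $K$ if it is an affine combination of functions
\[
v_j(\x)=g_j\big(\Lambda_j(\x,v_1(\x),\dots,v_{j-1}(\x))\big),\qquad j=1,\dots,\nu,
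\]
where each $\Lambda_j$ is an affine map into $\R^K$ and each $g_j$ is $(p,C)$-smooth. If $\Lambda_j$ involves some $v_i$, then $g_j$ is required to be Lipschitz on bounded sets, which is automatic for $p\ge1$.
\end{definition}

This covers the smooth functions of linear projections, and the repeated sums of smooth functions of these, in Definition 5.2 of \citet{hung}. Here $K$ is the largest number of arguments of a component.

\begin{theorem}\label{thm:approx}
Let $h$ be as in Definition~\ref{def:hcm}, and let $\mathcal X\subset\R^d$ be bounded. For every sufficiently large integer $b$ there is a switch network $F$ of depth $O(1)$ and width $O(b^K)$ with $\sup_{\mathcal X}|F-h|\lesssim b^{-2p}$. The constants depend only on $\mathcal X$ and the representation of $h$.
\end{theorem}

Appendix B contains the proof. The network reads its input in base $b$ and stores $b^{2K}$ Taylor polynomials in the weights between layers of width $O(b^K)$.

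\section{The Convergence Theorem}

\subsection{Estimation Error by Counting}

Round the truncated output by $Q(t)=(\beta/n)\lfloor nT(t)/\beta\rfloor$. Then $|Q|\le\beta$ and $|Q-T|\le\beta/n$. Rounding is used only in the analysis, where it leaves finitely many functions on each finite set.

\begin{lemma}\label{lem:count}
On any $2n$ points, the functions $Q\circ f_\theta$ have at most $\Gamma$ different restrictions, where $\log\Gamma\lesssim NM^2L^2\{L+\log(nMN)\}$.
\end{lemma}

The next lemma turns such a count directly into a risk bound. We write $P\xi$ for the mean of $\xi$ under $P$, and $P_n\xi$ for its sample mean.

\begin{lemma}\label{lem:sym}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $P$. Let $\Xi$ be a class of measurable functions with at most $\Gamma$ restrictions to any $2n$ points. Suppose that $|\xi|\le1/4$ and $P\xi^2\le P\xi/16$ for all $\xi\in\Xi$. Then every $\hat\xi\in\Xi$ chosen measurably from the sample satisfies
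\[
\E P\hat\xi\le2\,\E P_n\hat\xi+\frac{2\log\Gamma}{n}.
\]
\end{lemma}

Both lemmas are proved in Appendix C.

\subsection{Rate of the Prediction Error}

Let $\rho=\E\big[Y^2\ind{|Y|>\beta}\big]$. We use the following conditions.
\begin{itemize}
\item[(i)] $\X$ is bounded, $\E Y^2<\infty$, and $h$ is a $(p,C)$-smooth hierarchical composition of order $K$.
\item[(ii)] $\beta\lesssim\log n$ and $\rho\lesssim1/n$.
\item[(iii)] $L\lesssim\log n$, and $M\asymp n^{\Ke/(2(2p+\Ke))}$ for a fixed real number $\Ke\ge K$.
\item[(iv)] $\hat\theta$ minimizes $\mathcal J$ or, more generally, $\E\Delta\lesssim M^2$.
\end{itemize}

\begin{theorem}[Convergence Rate]\label{thm:main}
Under (i) there are constants $L_0$ and $M_0$ such that, for all $L\ge L_0$ and $M\ge M_0$,
\begin{equation}\label{eq:general}
\E\|\hat h-h\|^2\lesssim M^{-4p/K}+\frac{\beta^2NM^2L^2\{L+\log(nMN)\}}{n}+\rho+\frac{\E\Delta}{n}.
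\end{equation}
If $L\ge L_0$ and (ii)--(iv) also hold, then for all sufficiently large $n$,
\begin{equation}\label{eq:final}
\E\|\hat h-h\|^2\lesssim N\beta^2L^2(\log n)\,n^{-\frac{2p}{2p+\Ke}}\lesssim N(\log n)^5\,n^{-\frac{2p}{2p+\Ke}}.
\end{equation}
\end{theorem}

Appendix D derives the theorem from the four preceding results. By Markov's inequality, the rate also holds in probability. The input dimension $d$ enters only the constants, and $\X$ need not have a density. The basis size $N$ may stay fixed or grow at any speed.

\subsection{Role of the Conditions}\label{sec:cond}

If $\E e^{cY^2}<\infty$ for some $c>0$, then $\rho\lesssim e^{-c\beta^2/2}$. Condition (ii) then holds when $\beta$ is any positive multiple of $\log n$, or a large multiple of $\sqrt{\log n}$. The second choice, with $L=L_0$, gives the factor $(\log n)^2$ in \eqref{eq:final}. If only $\E e^{c|Y|}<\infty$, a large multiple of $\log n$ works.

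Truncation is customary for least squares estimators \citep{gyorfi,kl}, and Theorem~\ref{thm:main} fails without it. Let $X$ be uniform on $[0,1]$ and $Y=0$. Apply $\sigma$ to $x-\max_iX_i$ a total of $L-2$ times, and multiply by a large constant. The result vanishes on the sample and has arbitrarily large norm. The rescaling step in Appendix A realizes it on $[0,1]$ with arbitrarily small penalty.

Some condition like (iv) is also needed. With $\phi$ the identity, gradient descent started at $\theta=0$ never leaves the constant functions. Bound \eqref{eq:general} applies to the output of any fitting algorithm, and the algorithm enters only through $\E\Delta/n$.

Finally, for bounded $N$ and $K\le d$, no estimator attains \eqref{eq:rate} with $\Ke<K$ uniformly over a ball of $p$-smooth functions of $K$ variables \citep{stone}. For $p<1$, omitting the Lipschitz requirement in Definition~\ref{def:hcm} leads to slower minimax rates \citep{sh}.

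\section{Conclusion and Future Work}

The convergence rate of DPS follows from comparing the fit with a switch network. The comparison removes the usual work on cell boundaries and product networks, and a direct count replaces the passage through VC dimension and covering numbers. Because the bound is uniform in the penalty parameters, it remains valid however they are tuned. It also shows that this rate comes from the compositional structure, since it holds with no penalty at all.

The argument relies on the weights being unconstrained, as they are in the DPS criterion. It does not cover bounded weights, very deep networks of fixed width, or a network structure selected from the data. It would be useful to have equally short proofs in those settings.

\appendix

\section{Proof of Theorem~\ref{thm:transfer}}

A switch with $t=0$ copies $u$, so we may assume that $F$ has depth exactly $L-2$. Let $\mathcal S$ be the finite set.

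\emph{Removing the switches.} On $\mathcal S$, each switch receives finitely many pairs $(u,t)$. Adding a small positive constant to $t$ changes no output and makes all these values of $t$ nonzero. For small $\delta>0$, all these pairs then satisfy
\[
u\ind{t\ge0}=\frac1{D!\,\delta^D}\sum_{j=0}^{D-1}(-1)^{D-1-j}\binom{D-1}{j}\big\{\sigma(t+\delta u+j\delta)-\sigma(t+j\delta)\big\}.
\]
Indeed, for $t<0$ every term vanishes. For $t>0$ every argument is positive, and the $(D-1)$-th difference of $t^D$ with step $\delta$ is $D!\,\delta^{D-1}t$ plus a constant.

Each switch is thus replaced by $2D$ copies of $\sigma$. After padding with zeros, we obtain vectors $\z_{(\ell)}\in\R^M$ such that $\z_{(1)}$ is affine in $\x$,
\[
\z_{(\ell)}=\mathbf c_{(\ell)}+\mathbf A_{(\ell)}\sigma(\z_{(\ell-1)})\quad(2\le\ell\le L-1),\qquad F=z_{1,(L-1)}\ \text{ on }\mathcal S .
\]

\emph{Rescaling.} Let $\eps_1=\eps>0$ and $\eps_\ell=\eps_{\ell-1}^{D+1}$. In \eqref{eq:model}, choose the first layer so that $\phi$ receives $\tau+\eps_1z_{j,(1)}$, and set
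\[
w_{jik,(\ell)}=\frac{\tau+\eps_\ell\,c_{j,(\ell)}}{M}+\eps_{\ell-1}A_{ji,(\ell)}\gamma_k .
\]
On any bounded set of inputs and for small $\eps$, we have $h_{j,(\ell)}=\tau+\eps_\ell z_{j,(\ell)}$ in every layer. This follows by induction: by \eqref{eq:bs}, the double sum in \eqref{eq:model} equals
\[
\tau+\eps_\ell\,c_{j,(\ell)}+\eps_{\ell-1}\sum_iA_{ji,(\ell)}\,\sigma(\eps_{\ell-1}z_{i,(\ell-1)})=\tau+\eps_\ell z_{j,(\ell)},
\]
and $\phi$ is the identity near $\tau$. The output $(h_{1,(L-1)}-\tau)/\eps_{L-1}$ therefore equals $F$ on $\mathcal S$. As $\eps\to0$, every spline coefficient tends to $\tau/M$, so the penalty tends to zero. Hence $\inf\mathcal J\le\sum_i(Y_i-F(\X_i))^2$, and \eqref{eq:basic} follows because the penalty is nonnegative.

For the reading \eqref{eq:index}, keep the first layer, use the index $\tau+\eps z_{j,(\ell-1)}$, and set $w_{jk,(\ell)}=\tau+\eps\gamma_k$. Then $h_{j,(\ell)}=\tau+\eps^{D+1}\sigma(z_{j,(\ell-1)})$. Thus $\z_{(\ell)}$ is affine in $\h_{(\ell)}$, as the next index or the output requires, and the penalty again tends to zero.\qed

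\section{Proof of Theorem~\ref{thm:approx}}

Switches with $t=0$ carry values forward. We can therefore chain $O(1)$ computations of depth $O(1)$ and width $O(b^K)$, keeping $O(1)$ intermediate results, within the same bounds.

We first approximate one $(p,C)$-smooth function $g$ on a bounded cube. After an affine change of variables, it suffices to do so on $[0,1)^K$.

\emph{Digits and products.} Let $m=\lceil2\max(p,1)\rceil$. For $y\in[0,1)$, let $\bar y=\sum_{i=1}^ma_ib^{-i}$ be its base-$b$ expansion cut after $m$ digits. The digits are given by $y_0=y$, $a_i=\lfloor by_{i-1}\rfloor$ and $y_i=by_{i-1}-a_i$. For every real $u$,
\[
u\,a_i=\sum_{j=1}^{b-1}u\ind{by_{i-1}-j\ge0}.
\]
Using this with the multipliers $1$ and $u$, we obtain from $(u,y)$ the digits $a_1,\dots,a_m$ and the exact product $u\bar y$, in $m$ layers of width $O(b)$.

\emph{Table lookup.} For $\x\in[0,1)^K$, read the first digits of its $K$ coordinates as one base-$b$ integer $I$, and the second digits as another integer $J$. Both are linear in the digits and lie in $\{0,\dots,b^K-1\}$. The pair $(I,J)$ labels the grid cell of side $b^{-2}$ that contains both $\x$ and $\bar\x=(\bar x_1,\dots,\bar x_K)$. Every real table $c$ satisfies
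\[
c(I,J)=\sum_j\Big(\sum_ic(i,j)\ind{I=i}\Big)\ind{J=j}.
\]
For an integer $t$, the product $u\ind{t=j}$ is the difference of the switches $u\ind{t-j\ge0}$ and $u\ind{t-j-1\ge0}$. So two layers of width $O(b^K)$ compute $c(I,J)$.

\emph{Taylor polynomials.} Write the Taylor polynomial of $g$ of degree $q$ at the center of cell $(I,J)$ as $\sum_\alpha c_\alpha(I,J)\x^\alpha$. One lookup and at most $q$ products for each $\alpha$ compute
\[
G(\x)=\sum_\alpha c_\alpha(I,J)\,\bar\x^\alpha
\]
exactly. Taylor's theorem gives $|G(\x)-g(\bar\x)|\lesssim b^{-2p}$. Also $|g(\bar\x)-g(\x)|\lesssim b^{-m\min(p,1)}\le b^{-2p}$. Thus $|G-g|\lesssim b^{-2p}$ on the cube.

\emph{Composition.} Choose $R$ so that, for $\x\in\mathcal X$, the arguments of all $g_j$ in Definition~\ref{def:hcm} lie in $[-R,R]^K$. Replace each $g_j$ by its approximation $G_j$ on $[-R-1,R+1]^K$. Suppose that $v_1,\dots,v_{j-1}$ have been computed with error $O(b^{-2p})$. The computed argument $\z'$ of $G_j$ is then within $O(b^{-2p})$ of the true argument $\z$, so it lies in the larger cube for large $b$. Either $\z'=\z$ or $g_j$ is Lipschitz on that cube. In both cases
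\[
|G_j(\z')-g_j(\z)|\le|G_j(\z')-g_j(\z')|+|g_j(\z')-g_j(\z)|\lesssim b^{-2p}.
\]
Induction on $j$ and a final affine combination give $F$.\qed

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:sym}}

We use the theorem of \citet{warren} in the form given by \citet[Corollary 2.1]{gj}: \emph{$m\ge W$ real polynomials of degree at most $\kappa\ge1$ in $W$ variables realize at most $(8e\kappa m/W)^W$ sign vectors in $\{-1,0,1\}^m$.} Listing each polynomial $W$ times gives the bound $(8e\kappa m)^W$ for every $m\ge1$.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Under either reading there are $W\lesssim NM^2L$ weights. Evaluate $Q\circ f_\theta$ at the $2n$ points in at most $2L$ rounds. Each round applies $\phi$, or the $B_k$, or finally $Q$, to arguments that are polynomials of degree at most two in $\theta$ and the results of the preceding round. In each round, record the signs of all differences between an argument and a breakpoint of the function applied. There are $m\lesssim nMN+n^2$ such differences.

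Fix the signs of all earlier rounds. On the set of $\theta$ with these signs, every function applied so far acts as a fixed polynomial of bounded degree. The current arguments are therefore fixed polynomials in $\theta$ of degree at most $\kappa=e^{O(L)}$, and the current round splits the set into at most $(8e\kappa m)^W$ parts. The signs of the last round determine the values of $Q\circ f_\theta$. Hence we may take $\log\Gamma=2LW\log(8e\kappa m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
For $\xi\in\Xi$, let $\psi\ge-1/2$ solve $\psi+\psi^2=\xi$. Then $|\psi|=|\xi|/(1+\psi)\le2|\xi|$, so
\[
P(\psi-\psi^2)=P\xi-2P\psi^2\ge P\xi-8P\xi^2\ge P\xi/2 .
\]
Take an independent copy $Z_1',\dots,Z_n'$ of the sample, and put
\[
V(\psi)=\sum_{i=1}^n\big\{\psi(Z_i')-\psi(Z_i')^2-\psi(Z_i)-\psi(Z_i)^2\big\}.
\]
Fix the $2n$ points, and swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. For fixed $\psi$, the mean of $e^{V(\psi)}$ over the swaps is a product of factors of the form
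\[
\cosh(a-a')\,e^{-a^2-a'^2}\le e^{(a-a')^2/2-a^2-a'^2}\le1 .
\]
Let $\hat\psi$ correspond to $\hat\xi$. However $\hat\psi$ depends on the swaps, $e^{V(\hat\psi)}$ is at most the sum of $e^{V(\psi)}$ over the at most $\Gamma$ restrictions. The swaps preserve the joint law, so $\E e^{V(\hat\psi)}\le\Gamma$. Jensen's inequality now gives
\[
\log\Gamma\ge\E V(\hat\psi)=n\,\E\big[P(\hat\psi-\hat\psi^2)-P_n\hat\xi\big]\ge n\,\E\big[P\hat\xi/2-P_n\hat\xi\big].\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:approx} on the support of $\X$ with $b=\lfloor cM^{1/K}\rfloor$, for a small constant $c>0$. If $L_0$ and $M_0$ are large enough, this gives a nonrandom $F$ that satisfies \eqref{eq:basic} and $\|F-h\|^2\lesssim M^{-4p/K}$.

Let $\tilde Y=T(Y)$ and $\tilde h(\x)=\E(\tilde Y\mid\X=\x)$. Then
\begin{equation}\label{eq:tail}
\|\tilde h-h\|^2\le\rho,\qquad \E(Y-h(\X))^2\le\E(Y-\tilde h(\X))^2\le\E(\tilde Y-\tilde h(\X))^2+4\rho .
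\end{equation}
The first bound is Jensen's inequality. The last holds because $|Y-\tilde h(\X)|\le2|Y|$ whenever $Y\ne\tilde Y$.

For a function $f$ with $|f|\le\beta$, put
\[
\xi_f(\X,Y)=\frac{(\tilde Y-f(\X))^2-(\tilde Y-\tilde h(\X))^2}{256\beta^2}.
\]
The numerator has mean $\|f-\tilde h\|^2$ and absolute value at most $4\beta|f(\X)-\tilde h(\X)|$. Hence $|\xi_f|\le1/4$ and $P\xi_f^2\le P\xi_f/16$. Lemmas~\ref{lem:count} and~\ref{lem:sym}, applied with $\bar f=Q\circ f_{\hat\theta}$, give
\begin{equation}\label{eq:oracle}
\E\|\bar f-\tilde h\|^2\le2\Big\{\E\frac1n\sum_i(\tilde Y_i-\bar f(\X_i))^2-\E(\tilde Y-\tilde h(\X))^2\Big\}+\frac{512\beta^2\log\Gamma}{n}.
\end{equation}
Since $T$ is $1$-Lipschitz and $|Q-T|\le\beta/n$,
\[
(\tilde Y_i-\bar f(\X_i))^2\le(Y_i-f_{\hat\theta}(\X_i))^2+4\beta^2/n .
\]
Now use \eqref{eq:basic}, the identity $\E(Y-F(\X))^2=\E(Y-h(\X))^2+\|F-h\|^2$, and \eqref{eq:tail}. They show that the expression in braces in \eqref{eq:oracle} is at most
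\[
\|F-h\|^2+4\rho+\frac{\E\Delta+4\beta^2}{n}.
\]
Together with $\|\hat h-h\|\le\beta/n+\|\bar f-\tilde h\|+\sqrt\rho$, this proves \eqref{eq:general}.

Under (iii), both $M^{-4p/K}$ and $M^2/n$ are $O(n^{-2p/(2p+\Ke)})$. If $N\le n$, then $L+\log(nMN)\lesssim\log n$, and \eqref{eq:final} follows from \eqref{eq:general}, (ii) and (iv). If $N>n$, it follows from the trivial bound $\|\hat h-h\|^2\lesssim\beta^2$.\qed

\begin{thebibliography}{99}
\small

\bibitem[Bartlett et~al.(2019)]{bhlm}
Bartlett, P.~L., Harvey, N., Liaw, C. and Mehrabian, A. (2019), `Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks', {\it Journal of Machine Learning Research} {\bf 20}(63), 1--17.

\bibitem[Bartlett et~al.(1998)]{bmm}
Bartlett, P.~L., Maiorov, V. and Meir, R. (1998), `Almost linear VC-dimension bounds for piecewise polynomial networks', {\it Neural Computation} {\bf 10}, 2159--2173.

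\bibitem[Bauer and Kohler(2019)]{bauer}
Bauer, B. and Kohler, M. (2019), `On deep learning as a remedy for the curse of dimensionality in nonparametric regression', {\it Annals of Statistics} {\bf 47}, 2261--2285.

\bibitem[de~Boor(2001)]{deboor}
de~Boor, C. (2001), {\it A Practical Guide to Splines}, revised edn, Springer.

\bibitem[Eilers and Marx(1996)]{eilers}
Eilers, P.~H.~C. and Marx, B.~D. (1996), `Flexible smoothing with B-splines and penalties', {\it Statistical Science} {\bf 11}, 89--121.

\bibitem[Goldberg and Jerrum(1995)]{gj}
Goldberg, P.~W. and Jerrum, M.~R. (1995), `Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers', {\it Machine Learning} {\bf 18}, 131--148.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002), {\it A Distribution-Free Theory of Nonparametric Regression}, Springer.

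\bibitem[Hung et~al.(2025)]{hung}
Hung, N.~Y.-T., Lin, L.-H. and Calhoun, V.~D. (2025), `Deep P-Spline: Theory, fast tuning, and application', arXiv:2501.01376.

\bibitem[Kohler and Langer(2021)]{kl}
Kohler, M. and Langer, S. (2021), `On the rate of convergence of fully connected deep neural network regression estimates', {\it Annals of Statistics} {\bf 49}, 2231--2249.

\bibitem[Koiran and Sontag(1997)]{ks}
Koiran, P. and Sontag, E.~D. (1997), `Neural networks with quadratic VC dimension', {\it Journal of Computer and System Sciences} {\bf 54}, 190--198.

\bibitem[Kong et~al.(2025)]{kong}
Kong, I., Chen, J., Langer, S. and Schmidt-Hieber, J. (2025), `On the expressivity of deep Heaviside networks', arXiv:2505.00110.

\bibitem[Liang et~al.(2015)]{lrs}
Liang, T., Rakhlin, A. and Sridharan, K. (2015), `Learning with square loss: Localization through offset Rademacher complexity', {\it Proceedings of the 28th Conference on Learning Theory}.

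\bibitem[Liu et~al.(2026)]{liu}
Liu, Y., Wang, Z., Wu, L. and Zhang, S. (2026), `Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations', arXiv:2602.19691.

\bibitem[Lu et~al.(2021)]{lu}
Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021), `Deep network approximation for smooth functions', {\it SIAM Journal on Mathematical Analysis} {\bf 53}, 5465--5506.

\bibitem[Nagler(2026)]{nagler}
Nagler, T. (2026), `Optimal approximation of smooth functions by ReLU neural networks', arXiv:2610.22693.

\bibitem[Nagler and Langer(2026)]{nl}
Nagler, T. and Langer, S. (2026), `Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension', arXiv:2602.03539.

\bibitem[Schmidt-Hieber(2020)]{sh}
Schmidt-Hieber, J. (2020), `Nonparametric regression using deep neural networks with ReLU activation function', {\it Annals of Statistics} {\bf 48}, 1875--1897.

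\bibitem[Stone(1982)]{stone}
Stone, C.~J. (1982), `Optimal global rates of convergence for nonparametric regression', {\it Annals of Statistics} {\bf 10}, 1040--1053.

\bibitem[Tankman(2026)]{tankman}
Tankman, A. (2026), `Stability-constrained approximation in spline KANs: Exact layer balancing and budget-compatible saturation', arXiv:2609.17619.

\bibitem[Warren(1968)]{warren}
Warren, H.~E. (1968), `Lower bounds for approximation by nonlinear manifolds', {\it Transactions of the American Mathematical Society} {\bf 133}, 167--178.

\bibitem[Yarotsky(2017)]{yar17}
Yarotsky, D. (2017), `Error bounds for approximations with deep ReLU networks', {\it Neural Networks} {\bf 94}, 103--114.

\bibitem[Yarotsky(2018)]{yar18}
Yarotsky, D. (2018), `Optimal approximation of continuous functions by very deep ReLU networks', {\it Proceedings of the 31st Conference on Learning Theory}.

\end{thebibliography}

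\end{document}
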